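# The Rough Limit of Stochastic Optimal Control Problems with Extended Noisy Memory and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a stochastic control problem whose state is coupled with a memory variable. The memory is the sum of a distributed delay with kernel $\psi^2$ and a noisy memory with kernel $\psi$. The control enters both, and the memory may feed back into itself. We let the kernel become infinitely rough, the model case being $\psi(r)=\sqrt{2H}\,r^{H-1/2}$ on $(0,1]$ with $H\downarrow0$. For a compact control set and bounded Lipschitz data, we prove that the values converge to the solution of a finite-dimensional Hamilton–Jacobi–Bellman equation, provided that either the diffusion coefficients are nondegenerate or the feedback of the memory is a contraction. The Hamiltonian is the value of a second control problem, in which time is replaced by scale and the drift and covariance must be martingales. The limit is the same for all normalized, nonnegative, nonincreasing kernels that concentrate at zero and satisfy $\sup_r r\psi(r)^2\to0$. In the nondegenerate case the feedback may have any strength, in any dimension, and nearly optimal controls need only a sampled state and finitely many truncated memories. Two examples are solved explicitly.

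## 1 Introduction

A system has *noisy memory* when its coefficients depend on an Itô integral of its own past. Such control systems were introduced by Dahl, Mohammed, Øksendal and Røse [8]. Li and Shi [17] recently added a noisy memory of the control, $\int_0^t\psi(t,s)u(s)dW(s)$, and derived a maximum principle on convex control domains. Their model is intended as a version of the *autoregressive moving average* (ARMA, in short) model for high-frequency trading. Global maximum principles for related delay and Volterra systems are given in [14, 19].

Maximum principles rarely determine the value or the optimal strategy. Dynamic programming would do so, but for systems with memory it leads to a *Hamilton–Jacobi–Bellman* (HJB, in short) equation on a space of paths; see [21] for regular Volterra kernels. We ask whether this difficulty disappears in the high-frequency regime that motivates [17], and what remains of the memory when it does.

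If the memory lives on one fast time scale, or on finitely many, this is a question of singular perturbation theory [1, 5, 16]. The effective Hamiltonian is then given by ergodic control problems, which depend on the details of the fast dynamics. Financial data point to another regime, in which the kernel is fractional with a Hurst index near zero [13, 20]. The memory is then spread over an unbounded number of scales, with no gap between them.

The closest earlier work concerns a different, uncontrolled equation: the two-dimensional stochastic heat equation. Caravenna, Sun and Zygouras [6] found its limiting one-point law in the linear case. Dunlap and Gu [11] showed that, for a nonlinearity with a small Lipschitz constant, this law is given by a *forward-backward stochastic differential equation* (FBSDE, in short) in the logarithm of the scale. Dunlap and Graham [10] extended the result by induction on scales, as long as the decoupling function of the FBSDE stays Lipschitz. They verified this condition for a broad class of scalar nonlinearities. We take from [10, 11] the logarithmic clock, the form of the FBSDE and the idea of induction on scales. We know of no corresponding published theorem with control.

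Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $\mathbb F$. Let $U$ be a compact metric space and $\mathcal U_{ad}$ the set of progressively measurable $U$-valued processes. We consider a state $x(t)\in\mathbb R^n$ and a memory $\kappa(t)\in\mathbb R^m$ satisfying

$$
\left\{\begin{aligned}
dx(t)&=b(x(t),\kappa(t),u(t))dt+\sigma(x(t),\kappa(t),u(t))dW(t),\qquad x(0)=\xi,\\
\kappa(t)&=\int_0^t\psi_\varepsilon^2(t-s)\beta(x(s),\kappa(s),u(s))ds+\int_0^t\psi_\varepsilon(t-s)\gamma(x(s),\kappa(s),u(s))dW(s).
\end{aligned}\right.\tag{1.1}
$$

For $\beta=(x,0,u,0)$ and $\gamma=(0,x,0,u)$, the vector $\kappa$ collects the four integral memory terms of [17]. Point delays are not included here, and the terminal reward depends on $x(T)$ only.

**Problem (P$_\varepsilon$).** Maximize over $\mathcal U_{ad}$ the functional
$$J_\varepsilon(u)=\mathbb E\Big[\int_0^Tl(x(t),\kappa(t),u(t))dt+h(x(T))\Big].$$
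Its supremum is denoted by $V_\varepsilon(\xi)$.

To describe the limit, let $\Pi(x)$ be the set of laws of $(X_1,v)$, where $v$ is a $\mathcal G_1$-measurable $U$-valued variable on some filtered space with a Brownian motion $B$, and

$$
dX_\theta=\mathbb E[\beta(x,X_1,v)\,|\,\mathcal G_\theta]\,d\theta+\mathbb E[\gamma\gamma^\top(x,X_1,v)\,|\,\mathcal G_\theta]^{1/2}dB_\theta,\qquad X_0=0,\quad\theta\in[0,1].\tag{1.2}
$$

The parameter $\theta$ runs from long lags to short ones. The limit HJB equation is

$$
\left\{\begin{aligned}
&\partial_tV+\mathcal H(x,DV,D^2V)=0\ \text{ on }[0,T)\times\mathbb R^n,\qquad V(T,\cdot)=h,\\
&\mathcal H(x,p,A):=\max_{\pi\in\Pi(x)}\int\Big[l+\langle b,p\rangle+\tfrac12\operatorname{tr}(\sigma\sigma^\top A)\Big](x,k,u)\,\pi(dk,du).
\end{aligned}\right.\tag{1.3}
$$

Under the assumptions of Section 2, our contributions are as follows.

(1) *The problem becomes finite-dimensional.* We prove that $V_\varepsilon(\xi)\to V(0,\xi)$ (Theorem 5.2), if either $\gamma$ and $\sigma$ are nondegenerate or the dependence of $\beta,\gamma$ on $\kappa$ is a contraction. The second case covers the memory terms of [17] displayed above.

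(2) *The limit is universal.* For a frozen state, the best time-averaged reward converges to a maximum over $\Pi(x)$, a set that does not depend on the kernels (Theorem 5.1). Among normalized nonincreasing kernels that concentrate at zero, this holds for all admissible data if and only if $\sup_r r\psi_\varepsilon(r)^2\to0$.

(3) *Nondegenerate noise removes the smallness condition.* The main difficulty is that a feedback control only selects an FBSDE, which may have solutions other than the intended one. We show that every law in $\Pi(x)$ can nevertheless be enforced to any accuracy, for arbitrary Lipschitz constants and in any dimension (Theorem 4.1). Without noise this is false. For uncontrolled nondegenerate FBSDEs, uniqueness on arbitrary intervals rests on Hölder and gradient estimates for the decoupling function [9]. With control, that function becomes set-valued, and we prove both estimates for it.

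Section 2 contains the assumptions and preliminaries. Section 3 shows that every limit of the memory solves (1.2). Section 4 constructs the feedback controls, and Section 5 proves the limit theorems. Section 6 treats two examples, and Section 7 concludes.

Matrices carry the Frobenius norm, and $\mathbb S_+^m$ is the set of positive semidefinite $m\times m$ matrices. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $\|f\|_{[0,t]}^2=\mathbb E\int_0^t|f|^2ds$. Regularity of set-valued maps refers to the Hausdorff distance $d_H$. The constant $C$ may change from line to line and never depends on $\varepsilon$ or on the control.

## 2 Problem statement and preliminaries

We impose the following assumptions.

**(H2.1)** The kernel $\psi_\varepsilon:(0,\infty)\to[0,\infty)$ is nonincreasing. Its tail $\Theta_\varepsilon(r):=\int_r^\infty\psi_\varepsilon^2$ satisfies $\Theta_\varepsilon(0)=1$, and $\Theta_\varepsilon(r)\to0$ as $\varepsilon\to0$ for every $r>0$.

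**(H2.2)** $\varpi_\varepsilon:=\sup_{r>0}r\psi_\varepsilon(r)^2\to0$ as $\varepsilon\to0$.

**(H2.3)** The functions $b,\sigma,l,h,\beta,\gamma$ are continuous, and Lipschitz in $(x,k)$ uniformly in $u$. The functions $b,\sigma,l,h$ are bounded. Moreover, one of the following holds.

- **(N)** $\beta,\gamma$ are bounded, and $\gamma\gamma^\top\ge\nu I$ and $\sigma\sigma^\top\ge\nu I$ for some $\nu>0$.
- **(S)** $|\beta|+|\gamma|\le C(1+|x|)$, and the Lipschitz constants of $\beta,\gamma$ in $k$ satisfy $L_\beta+L_\gamma<1$.

After normalization in $L^2$, each of the following families satisfies (H2.1) and (H2.2):
$$r^{\varepsilon-1/2}\mathbb I_{\{r\le1\}},\qquad(r+\varepsilon)^{-1/2}\mathbb I_{\{r\le1\}},\qquad\sum_{1\le i\le1/\varepsilon}2^{i/2}e^{-2^ir}.$$
The last one is a continuous-time ARMA kernel of growing order.

Put $\mathcal K_\varepsilon(f,g)(t)=\int_0^t\psi_\varepsilon^2(t-s)f(s)ds+\int_0^t\psi_\varepsilon(t-s)g(s)dW(s)$. We always take progressively measurable versions. Young's inequality and Itô's isometry give

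$$\|\mathcal K_\varepsilon(f,g)\|_{[0,t]}\le\|f\|_{[0,t]}+\|g\|_{[0,t]}.\tag{2.1}$$

If $f,g$ are bounded, all moments of $\mathcal K_\varepsilon(f,g)(t)$ are bounded uniformly in $t$ and $\varepsilon$. For fixed $\varepsilon$, the norm of $\mathcal K_\varepsilon$ on $L^2(e^{-\lambda t}dt\,d\mathbb P)$ tends to zero as $\lambda\to\infty$. Hence (1.1) has a unique solution for any Lipschitz constants.

Under (S), suppose that $\hat\kappa=\mathcal K_\varepsilon(\beta(\hat x,\hat\kappa,u),\gamma(\hat x,\hat\kappa,u))+e$. Then (2.1) yields

$$\|\kappa-\hat\kappa\|_{[0,t]}\le C\big(\|x-\hat x\|_{[0,t]}+\|e\|_{[0,t]}\big).\tag{2.2}$$

No such uniform estimate is available under (N).

We use three known results.

**Proposition 2.1** (see [3, Chapter 9]). *Let $\mathbb D$ be a compact convex subset of a Euclidean space. To each nonempty compact convex $K\subset\mathbb D$ and each $z\in\mathbb D$ one can assign a point $\mathsf p(K,z)\in K$, equal to $z$ when $z\in K$, such that*
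$$|\mathsf p(K,z)-\mathsf p(K',z')|\le C_1\big(d_H(K,K')+|z-z'|\big).$$
*The constant $C_1\ge1$ depends only on the dimension.*

**Proposition 2.2** (Krylov–Safonov estimate; see [7, 15, 22]). *Let $(a,c)$ range over a compact set on which $c\ge\nu I$. Let $0<\varrho\le1$, and let $g$ be continuous on $Q=[0,\varrho^2]\times\bar B_\varrho(k)$. Suppose that, in the viscosity sense,*

$$\min_{(a,c)}\big\{\langle a,Dg\rangle+\tfrac12\operatorname{tr}(cD^2g)\big\}\le\partial_tg\le\max_{(a,c)}\big\{\langle a,Dg\rangle+\tfrac12\operatorname{tr}(cD^2g)\big\}.\tag{2.3}$$

*Then $|g(\varrho^2,k')-g(\varrho^2,k)|\le C(|k'-k|/\varrho)^\alpha\operatorname{osc}_Qg$ for $|k'-k|\le\varrho/2$. The constants $C$ and $\alpha\in(0,\frac12)$ depend only on the compact set.*

**Proposition 2.3** (see [4, Proposition 2.1] and [22]). *Let $\mathcal H(x,p,A)=\sup_z\{l^z(x)+\langle b^z(x),p\rangle+\frac12\operatorname{tr}(\sigma^z\sigma^{z\top}(x)A)\}$, where $l^z,b^z,\sigma^z$ are bounded and Lipschitz uniformly in $z$. For bounded Lipschitz $h$, the terminal value problem in (1.3) has a unique bounded continuous viscosity solution $V$. It is Lipschitz in $x$ and $\frac12$-Hölder in $t$. If $\sigma^z\sigma^{z\top}\ge\nu I$, then $V$ is $C^{1,2}$ with bounded derivatives on $[0,T']\times\mathbb R^n$ for every $T'<T$.*

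## 3 Transform the memory into a cascade

Fix a compact convex set $\mathbb D\subset\mathbb R^m\times\mathbb S_+^m\times\mathbb R^q$, with points $(a,c,f)$. The component $f$ does not affect the dynamics and will record averages of test functions.

**Definition 3.1.** Let $s\in(0,1]$ and $k\in\mathbb R^m$. A *cascade* of length $s$ from $k$ consists of a filtration $(\mathcal G_\theta)_{0\le\theta\le s}$ satisfying the usual conditions, a càdlàg $\mathbb D$-valued martingale $Y=(a,c,f)$, a continuous martingale $M$ with $M_0=0$, and a process $X$, such that
$$\langle M\rangle_\theta=\int_0^\theta c_{\theta'}d\theta',\qquad X_\theta=k+\int_0^\theta a_{\theta'}d\theta'+M_\theta.$$
Its *output* is $\mathbb EY_s$. We write $Z=(X,M)$ and let $\mathcal Q_s(k)$ be the set of laws of $(Z,Y_s)$.

A *system* is a continuous map $y:\mathbb R^m\times U\to\mathbb D$ that is Lipschitz in $k$ uniformly in $u$, with constant $\operatorname{Lip}y$. Its compact control set $U$ may vary with the system. A *$y$-cascade* is a cascade together with a $\mathcal G_s$-measurable $v\in U$ such that $Y_s=y(X_s,v)$. The set of outputs of $y$-cascades of length $s$ from $k$ is denoted by $\mathsf T_s^y(k)$.

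A continuous martingale with bracket $\int c\,d\theta$ can be written as $\int c^{1/2}dB$ on an extension of the space. Thus $\Pi(x)$ is the set of laws of $(X_1,v)$ in $y$-cascades from $0$, for any system $y$ whose first two components are $(\beta,\gamma\gamma^\top)(x,\cdot,\cdot)$.

For $\varphi\in C_c^\infty(\mathbb R^{2m})$, define
$$\mathcal L_{(a,c,f)}\varphi=\langle a,D_X\varphi\rangle+\tfrac12\operatorname{tr}\big[c\,(D_X+D_M)^2\varphi\big].$$
This expression is linear in $(a,c,f)$.

**Lemma 3.1.** *Let $(Z,\mathsf y)$ be a random element of $C([0,s];\mathbb R^{2m})\times\mathbb D$ with $Z_0=(k,0)$. Its law belongs to $\mathcal Q_s(k)$ if and only if*

$$\mathbb E\Big[G(Z)\Big(\varphi(Z_{\theta_2})-\varphi(Z_{\theta_1})-\int_{\theta_1}^{\theta_2}\mathcal L_{\mathsf y}\varphi(Z_\theta)d\theta\Big)\Big]=0\tag{3.1}$$

*for all $0<\theta_1<\theta_2<s$, all $\varphi\in C_c^\infty$, and all bounded Lipschitz functions $G$ of finitely many values $Z_{\theta'}$ with $0<\theta'\le\theta_1$. Consequently:*

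*(i) $\mathcal Q_s(k)$ and $\mathsf T_s^y(k)$ are compact and convex. The union of the sets $\mathcal Q_s(k)$ over a compact set of points $k$ is compact.*

*(ii) Conditionally on $\mathcal G_\theta$, where $\theta<s$, the law of $(X_{\theta+\cdot},M_{\theta+\cdot}-M_\theta,Y_s)$ belongs to $\mathcal Q_{s-\theta}(X_\theta)$ almost surely. In a $y$-cascade, $Y_\theta\in\mathsf T^y_{s-\theta}(X_\theta)$.*

*Proof.* In a cascade, (3.1) follows from Itô's formula and $Y_\theta=\mathbb E[Y_s|\mathcal G_\theta]$.

Conversely, let $\mathcal G_\theta$ be the usual augmentation of the filtration of $Z$ for $\theta<s$, and let $\mathcal G_s$ be the whole $\sigma$-field. Put $Y_\theta=\mathbb E[\mathsf y|\mathcal G_\theta]$. By linearity we may replace $\mathsf y$ by $Y_\theta$ in (3.1). Hence the bounded continuous process $\varphi(Z)-\int\mathcal L_Y\varphi(Z)d\theta$ is a martingale. It follows that $M$ and $X-\int a\,d\theta$ are martingales whose brackets and cross bracket all equal $\int c\,d\theta$. Their difference is therefore constant, and we have a cascade. Any further variable $v$ is automatically $\mathcal G_s$-measurable.

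The identities (3.1) are linear and weakly continuous in the law, and countably many of them suffice. Tightness follows from $\mathbb E|Z_\theta-Z_{\theta'}|^4\le C|\theta-\theta'|^2$, and the relation $\mathsf y=y(X_s,v)$ is closed. This proves (i). The shifted process satisfies (3.1) with any additional factor $\mathbb I_A$, $A\in\mathcal G_\theta$, which proves (ii). ∎

We now introduce the logarithmic clock. Let $r_\varepsilon(\theta)=\inf\{r\ge0:\Theta_\varepsilon(r)\le\theta\}$. Then $r_\varepsilon(1)=0$, and for $0<\theta<1$ we have $r_\varepsilon(\theta)>0$ and $r_\varepsilon(\theta)\to0$. For bounded progressive integrands $\beta_\varepsilon,\gamma_\varepsilon$, define the *truncated memories* $Z^\varepsilon=(X^\varepsilon,M^\varepsilon)$ by

$$
\begin{aligned}
M_\theta^\varepsilon(t)&=\int_0^{(t-r_\varepsilon(\theta))^+}\psi_\varepsilon(t-s)\gamma_\varepsilon(s)dW(s),\\
X_\theta^\varepsilon(t)&=\int_0^{(t-r_\varepsilon(\theta))^+}\psi_\varepsilon^2(t-s)\beta_\varepsilon(s)ds+M_\theta^\varepsilon(t).
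\end{aligned}\tag{3.2}
$$

Thus $X_1^\varepsilon=\mathcal K_\varepsilon(\beta_\varepsilon,\gamma_\varepsilon)$ is the full memory.

**Theorem 3.1.** *Let (H2.1) and (H2.2) hold. Let $\mathsf y_\varepsilon=(\beta_\varepsilon,\gamma_\varepsilon\gamma_\varepsilon^\top,f_\varepsilon)$ be progressive and $\mathbb D$-valued, and let $u_\varepsilon\in\mathcal U_{ad}$. Let $\varsigma_\varepsilon$ be progressive processes in a Euclidean space, with uniformly bounded second moments, such that*
$$\lim_{r\downarrow0}\sup_\varepsilon\mathbb E\int_0^T|\varsigma_\varepsilon(t)-\varsigma_\varepsilon((t-r)^+)|dt=0.$$
*Let $\tau$ be uniform on $[0,T]$ and independent of $W$. Then the laws of $(\varsigma_\varepsilon,Z^\varepsilon,\mathsf y_\varepsilon,u_\varepsilon)(\tau)$ are tight. In every limit $(\varsigma,Z,\mathsf y,v)$, the conditional law of $(Z,\mathsf y)$ given $\varsigma$ belongs to $\mathcal Q_1(0)$.*

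*Proof.* We drop the index $\varepsilon$. For fixed $t$, substitute $\theta=\Theta(t-s)$ in (3.2). The path $\theta\mapsto X_\theta(t)$ is then a continuous semimartingale in the filtration $\mathcal F_{(t-r(\theta))^+}$. Its drift and covariance are $\beta(t-r(\theta))$ and $\gamma\gamma^\top(t-r(\theta))$ when $r(\theta)<t$, and zero otherwise. This gives tightness.

Fix $G,\varphi,\theta_1,\theta_2$ as in (3.1) and a bounded Lipschitz function $G_0$. Put
$$r_1=r(\theta_1),\qquad \hat G(t)=G_0\big(\varsigma((t-r_1)^+)\big)G(Z(t)).$$
Define the bounded vector $g_\theta(t)$ by $\langle g_\theta(t),z\rangle=\hat G(t)\mathcal L_z\varphi(Z_\theta(t))$. For $t\ge r_1$, the variable $\hat G(t)$ is $\mathcal F_{t-r_1}$-measurable, so Itô's formula gives

$$\mathbb E\big[\hat G(t)\big(\varphi(Z_{\theta_2}(t))-\varphi(Z_{\theta_1}(t))\big)\big]=\int_{\theta_1}^{\theta_2}\mathbb E\big\langle g_\theta(t),\mathsf y(t-r(\theta))\big\rangle d\theta.\tag{3.3}$$

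The process $\mathsf y$ may oscillate arbitrarily fast, so we move the time shift onto $g_\theta$. Fix $\theta\in[\theta_1,\theta_2]$, write $r=r(\theta)$, and let $0<\theta'\le\theta$. The process $Z_{\theta'}$ is built from the kernel $\chi=\psi\mathbb I_{(r(\theta'),\infty)}$, extended by zero to $\mathbb R$. The total variation of $\chi^2$ is at most $2\psi^2(r(\theta'))$, and $r\le r(\theta')$. Therefore
$$\int|\chi(z+r)-\chi(z)|^2dz\le\int|\chi^2(z+r)-\chi^2(z)|dz\le2r\psi^2(r(\theta'))\le2\varpi.$$
Hence $\mathbb E|Z_{\theta'}(t+r)-Z_{\theta'}(t)|\le C\sqrt\varpi$. With the assumption on $\varsigma$ and $r\le r_1\to0$, this gives, uniformly in $\theta$,
$$\Big|\int_{r_1}^T\mathbb E\langle g_\theta(t),\mathsf y(t-r)-\mathsf y(t)\rangle dt\Big|\le Cr_1+C\int_0^{T-r}\mathbb E|g_\theta(t+r)-g_\theta(t)|dt\longrightarrow0.$$
Integrate (3.3) in $t$ and pass to the limit. We obtain (3.1) with the additional factor $G_0(\varsigma)$, and Lemma 3.1 applies. ∎

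**Remark 3.1.** One can think of $Y_\theta$ as the average of $\mathsf y_\varepsilon$ over a window of length $r_\varepsilon(\theta)$ next to $\tau$. The martingale constraint expresses the consistency of averages over nested windows.

## 4 Enforcing a cascade by feedback

Throughout this section we assume $c\ge\nu I$ on $\mathbb D$. Constants may depend on $\mathbb D$.

**Definition 4.1.** A *feedback* of length $s$ is a Borel map $w$ from paths $Z$ to a finite subset of $U$ with two properties:

- it depends only on finitely many values $Z_\theta$ with $\theta<s$;
- it is continuous at almost every path, for every cascade of length $s$ from every starting point.

A $y$-cascade *obeys* $w$ if $v=w(Z)$. A point $\bar y$ is *enforceable* from $k$ if, for every $\eta>0$, there is a feedback $w$ such that *every* $y$-cascade from $k$ obeying $w$ satisfies $|\mathbb EY_s-\bar y|<\eta$. The set of enforceable points is $\mathsf R_s^y(k)$.

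We shall prove that $\mathsf R_s^y=\mathsf T_s^y$. For a cascade and a $\mathcal G_s$-measurable $v$, we call $\|Y_s-y(X_s,v)\|$ the *defect*.

**Lemma 4.1.** *(i) For $\theta>0$, no coordinate of $Z_\theta$ has an atom. Hence a $U$-valued step function, on a finite rectangular grid, of finitely many $Z_\theta$ with $0<\theta<s$ is a feedback.*

*(ii) For every system $y$, point $k$ and feedback $w$, some $y$-cascade from $k$ obeys $w$. In particular, $\mathsf T_s^y(k)$ is nonempty and contains $\mathsf R_s^y(k)$.*

*(iii) Let $\bar y,k,\eta,w$ be as in Definition 4.1. There is $\delta>0$ such that $|\mathbb EY_s-\bar y|<\eta$ for every cascade that starts within $\delta$ of $k$ and has defect at most $\delta$ for $v=w(Z)$.*

*Proof.* (i) Let $\zeta$ be a coordinate of $Z_\theta$. For small $\Delta$, conditionally on $\mathcal G_{\theta-\Delta}$, its variance is at least $\nu\Delta/2$ and its centered fourth moment is at most $C\Delta^2$. By the Cauchy–Schwarz inequality, two conditionally independent copies differ with probability bounded below. Thus $\mathbb P(\zeta=z\,|\,\mathcal G_{\theta-\Delta})\le1-c_0$, with $c_0>0$ independent of $\Delta$. Since $Z$ is continuous, the left side tends to $\mathbb I_{\{\zeta=z\}}$ as $\Delta\downarrow0$. So this event is null.

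(ii) After a translation and a linear change of $\theta$, we may assume $k=0$ and $s=1$. Write $y=(a,c,f)$. With an $m$-dimensional Brownian motion and kernels satisfying (H2.1) and (H2.2), consider
$$\kappa=\mathcal K_\varepsilon\big(a(\kappa,u),c(\kappa,u)^{1/2}\big),\qquad u(t)=w(Z^\varepsilon(t)).$$
The feedback uses only scales $\theta\le\bar\theta<1$, so $u(t)$ is determined by the past up to time $t-r_\varepsilon(\bar\theta)$. The closed loop is therefore solved by the method of steps. Apply Theorem 3.1. The relation $u=w(Z)$ passes to the limit because $w$ is almost surely continuous there. The inclusion follows because $\mathsf T_s^y(k)$ is closed.

(iii) Otherwise, take counterexamples with $\delta\to0$. By Lemma 3.1(i) and the almost sure continuity of $w$, a subsequence converges to a $y$-cascade from $k$ obeying $w$. Its output is at distance at least $\eta$ from $\bar y$, a contradiction. ∎

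### 4.1 Short cascades

Every cascade is driven by the $\mathcal G$-Brownian motion $B=\int c^{-1/2}dM$. The map $c\mapsto c^{1/2}$ is Lipschitz on $\mathbb D$. Hence two cascades with the same filtration and the same $B$ satisfy

$$\|X_s-X'_s\|\le|k-k'|+C_0\sqrt s\,\|Y_s-Y'_s\|,\tag{4.1}$$

with a constant $C_0\ge1$. Call $s$ *short for $y$* if $C_0\sqrt s\operatorname{Lip}y\le\frac12$. In this case, given the filtration, $B$, $v$ and $k$, the contraction principle applied to $Y_s$ gives a unique $y$-cascade. Moreover, two cascades with the same filtration, $B$ and $v$, and with defects $d,d'$, satisfy

$$\|Y_s-Y'_s\|\le2\big(\operatorname{Lip}y\,|k-k'|+d+d'\big).\tag{4.2}$$

In particular, $\operatorname{Lip}\mathsf T_s^y\le2\operatorname{Lip}y$.

**Lemma 4.2.** *If $s$ is short for $y$, then $\mathsf R_s^y=\mathsf T_s^y$.*

*Proof.* **Step 1. The driving noise can be read from the path, uniformly over all cascades.** Fix $\bar\theta\in(0,s)$, and put $\Delta=\bar\theta/N$ and $\theta_j=j\Delta$. Divide $[\theta_{j-1},\theta_j]$ into $N$ equal parts and form the realized covariance of $M$ on this subdivision, divided by $\Delta$. Let $\hat c_j$ be its projection onto the convex set of $c$-components of $\mathbb D$. Let $\hat c_0$ be any point of that set. Then
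$$\mathbb E\Big|\hat c_j-\frac1\Delta\int_{\theta_{j-1}}^{\theta_j}c_\theta d\theta\Big|^2\le\frac CN.$$
Since $c$ is a martingale, for $1\le j<N$ and $\theta\in[\theta_j,\theta_{j+1}]$ we get
$$\mathbb E|\hat c_j-c_\theta|^2\le C/N+2\mathbb E|c_{\theta_{j+1}}-c_{\theta_{j-1}}|^2.$$
The last terms have a bounded sum, by orthogonality of martingale increments. Therefore
$$\mathbb E\Big|\sum_{j=0}^{N-1}\hat c_j^{-1/2}(M_{\theta_{j+1}}-M_{\theta_j})-B_{\bar\theta}\Big|^2\le\frac CN.$$
The sum is a continuous function of finitely many values of $M$. Round these values to a fine finite grid. By tightness, we obtain step functions $\hat B_{\bar\theta}(Z)$ that approximate $B_{\bar\theta}$ in probability, uniformly over all cascades.

**Step 2. The control can be made a function of the driving noise.** Fix a $y$-cascade from $k$ with output $\bar y$, and fix $\eta>0$. Now let $\theta_j=js/N$ and $\xi_j=B_{\theta_j}-B_{\theta_{j-1}}$. Again by orthogonality, the Euler sum
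$$S=k+\sum_{j=1}^N\Big(\frac sN\,a_{\theta_{j-1}}+c_{\theta_{j-1}}^{1/2}\xi_j\Big)$$
satisfies $\|X_s-S\|\le CN^{-1/2}$.

We copy the sequence $Y_0,\xi_1,Y_{\theta_1},\dots,\xi_N,(Y_s,v)$ onto the space of a Brownian motion $\tilde B$. Divide $[0,s]$ into consecutive intervals $I_0,J_1,I_1,\dots,J_N,I_N$ of positive length. Let the $J_j$ have equal lengths and the $I_j$ have total length $s/N$.

Take for $\tilde\xi_j$ the increment of $\tilde B$ on $J_j$, rescaled to covariance $(s/N)I$. Use the increment on $I_j$ as a random seed to draw the next term $\tilde Y_{(j)}$ from its conditional law given the preceding terms. For $j=N$, draw $\tilde v$ as well. Each $\xi_j$ is independent of the preceding terms, so the copy has the same law as the original.

Put $\tilde Y_\theta=\mathbb E[\tilde Y_{(N)}|\mathcal F_\theta^{\tilde B}]$. At the right end of $I_j$, this is the conditional expectation given the terms drawn so far, which equals $\tilde Y_{(j)}$. Let $\tilde X$ be the corresponding cascade from $k$ driven by $\tilde B$. The Euler estimate, with the intervals $I_j$ contributing $CN^{-1/2}$, gives $\|\tilde X_s-\tilde S\|\le CN^{-1/2}$. This cascade thus has output $\bar y$ and defect at most $C\operatorname{Lip}y\,N^{-1/2}$ for $\tilde v$.

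The variable $\tilde v$ is a limit in probability of step functions $w_0(\tilde B)$ of finitely many values of $\tilde B$ at times in $(0,s)$. Choose $N$ and $w_0$ so that the defect for $w_0(\tilde B)$ is less than $\eta$.

**Step 3. The feedback.** Let $w=w_0\circ\hat B$, which is a feedback by Lemma 4.1(i). Consider any $y$-cascade $(X',Y')$ from $k$ obeying $w$, with driving noise $B'$. The function $w_0$ is locally constant outside a Lebesgue null set. By Step 1, we can make $\mathbb P(w(Z')\ne w_0(B'))$ arbitrarily small, uniformly over such cascades.

Evaluate the functionals $(\tilde X,\tilde Y)$ of Step 2 on $B'$. This gives a second cascade in the same filtration. It has output $\bar y$ and, for a suitable $\hat B$, defect less than $2\eta$ for $w(Z')$. By (4.2), $|\mathbb EY'_s-\bar y|<4\eta$. Hence $\bar y\in\mathsf R_s^y(k)$. ∎

The next estimate shows that short cascades regularize. Its proof uses the reflection coupling of Lindvall and Rogers [18].

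**Lemma 4.3.** *Let $s$ be short for $y$, and suppose that $|y(k,u)-y(k',u)|\le\Gamma|k-k'|^{1/2}$ for all $k,k',u$. Then*
$$\operatorname{Lip}\mathsf T_s^y\le C_2\Gamma s^{-1/4},$$
*where $C_2$ depends only on $\mathbb D$.*

*Proof.* Write $L=\operatorname{Lip}y$, so that $L\le s^{-1/2}$. It suffices to compare $k$ with $k'=k+\delta e$, where $|e|=1$ and $0<\delta\le\sqrt s$. Take a $y$-cascade from $k$ and put $\mathsf n_\theta=c_\theta^{-1/2}e/|c_\theta^{-1/2}e|$. Define $\rho$ by
$$\rho_0=\delta,\qquad d\rho_\theta=-2|c_\theta^{-1/2}e|^{-1}\langle\mathsf n_\theta,dB_\theta\rangle,$$
stopped at its first zero $\tau_0$. Then $dB'=(I-2\mathsf n\mathsf n^\top\mathbb I_{\{\theta<\tau_0\}})dB$ defines a $\mathcal G$-Brownian motion, and $c^{1/2}(dB'-dB)=e\,d\rho$.

Before $\tau_0$ we have $4\nu\le d\langle\rho\rangle/d\theta\le C$. A time change gives $\mathbb P(\tau_0>\theta)\le C\delta\theta^{-1/2}$, and hence $\mathbb E\rho_s^2\le C\delta\sqrt s$. Since $\mathbb E\rho_s=\delta$, the Cauchy–Schwarz inequality and Itô's formula for $\rho^{3/2}$ yield

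$$\mathbb E\rho_s^{1/2}\le C\delta s^{-1/4},\qquad\mathbb E\int_0^{s\wedge\tau_0}\rho_\theta^{-1/2}d\theta\le C\,\mathbb E\rho_s^{3/2}\le C\delta s^{1/4}.\tag{4.3}$$

Let $(X',Y')$ be the $y$-cascade from $k'$ driven by $B'$, with the same filtration and the same $v$. Put $P=Y'-Y$ and $\mathcal E=X'-X-\rho e$. Then
$$\mathcal E_0=0,\qquad d\mathcal E=(a'-a)d\theta+(c'^{1/2}-c^{1/2})dB',\qquad|P_s|\le\Gamma\rho_s^{1/2}+L|\mathcal E_s|.$$
Both $P$ and $\rho$ are martingales. Taking conditional $L^2$ norms, as in (4.1), gives
$$\mathbb E[|P_s|^2|\mathcal G_\theta]^{1/2}\le\Gamma\rho_\theta^{1/2}+L|\mathcal E_\theta|+\tfrac12\mathbb E[|P_s|^2|\mathcal G_\theta]^{1/2}.$$
Thus $|P_\theta|\le2\Gamma\rho_\theta^{1/2}+2L|\mathcal E_\theta|$.

It follows that the drift of $\Psi=|\mathcal E|^2+\Gamma^2\rho^3$ is at most $C(\Gamma^2\rho+s^{-1}|\mathcal E|^2)$. By concavity, for $\eta>0$ the drift of $\sqrt{\Psi+\eta}$ is at most
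$$C\big(\Gamma\rho^{-1/2}\mathbb I_{\{\theta<\tau_0\}}+s^{-1}\sqrt{\Psi+\eta}\big).$$
Also $\sqrt{\Psi_0}=\Gamma\delta^{3/2}\le\Gamma\delta s^{1/4}$. Gronwall's inequality and (4.3), with $\eta\downarrow0$, give $\mathbb E|\mathcal E_s|\le C\Gamma\delta s^{1/4}$. Finally,
$$|\mathbb EY'_s-\mathbb EY_s|\le\Gamma\,\mathbb E\rho_s^{1/2}+L\,\mathbb E|\mathcal E_s|\le C\Gamma s^{-1/4}\delta.\qquad∎$$

### 4.2 Cascades of arbitrary length

Let $k\mapsto K(k)\subset\mathbb D$ be Lipschitz, with nonempty compact convex values. Then $y^K(k,z):=\mathsf p(K(k),z)$ is a system with control set $\mathbb D$, and $\operatorname{Lip}y^K\le C_1\operatorname{Lip}K$. Its cascades are exactly those with $Y_s\in K(X_s)$. We write $\mathsf T_sK$ for $\mathsf T_s^{y^K}$.

**Lemma 4.4.** *Suppose that $K:=\mathsf T_t^y$ is Lipschitz and equals $\mathsf R_t^y$. If $s$ is short for $y^K$ and $s+t\le1$, then*
$$\mathsf R_{s+t}^y=\mathsf T_{s+t}^y=\mathsf T_sK.$$

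*Proof.* Lemmas 4.1(ii) and 3.1(ii) give $\mathsf R_{s+t}^y\subset\mathsf T_{s+t}^y\subset\mathsf T_sK$. Let $\bar y\in\mathsf T_sK(k)$ and $\eta>0$. By Lemma 4.2, some feedback $w'$ for $y^K$ enforces $\bar y$ within $\eta$. Let $\delta$ be given by Lemma 4.1(iii).

Let $z$ be one of the finitely many values of $w'$. For each $k'$, the point $y^K(k',z)$ lies in $\mathsf R_t^y(k')$. Lemma 4.1(iii) and the continuity of $y^K$ therefore give a feedback of length $t$ and a neighborhood of $k'$ with the following property. Every $y$-cascade that obeys this feedback, and starts from a point $k''$ of the neighborhood, has output within $\delta/2$ of $y^K(k'',z)$.

By compactness, any cube can be divided into small cubes $Q$ such that each pair $(z,Q)$ has one feedback $w_{z,Q}$ with this property for all $k''\in Q$. Define
$$w(Z)=w_{z,Q}(X_{s+\cdot},M_{s+\cdot}-M_s)\qquad\text{if }w'(Z|_{[0,s]})=z\text{ and }X_s\in Q.$$
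Let $w$ be constant when $X_s$ is outside the large cube. By Lemmas 4.1(i) and 3.1(ii), $w$ is a feedback of length $s+t$.

Take a $y$-cascade from $k$ obeying $w$, and condition on $\mathcal G_s$. Whenever $X_s$ lies in the large cube, we get $|Y_s-y^K(X_s,w'(Z))|\le\delta/2$. For a sufficiently large cube, chosen independently of the cascade, the restriction to $[0,s]$ thus has defect at most $\delta$ relative to $y^K$. Hence $|\mathbb EY_{s+t}-\bar y|=|\mathbb EY_s-\bar y|<\eta$. ∎

Lemma 4.4 can be iterated as long as the Lipschitz constant does not blow up. We now show that it never does.

**Theorem 4.1.** *Let $c\ge\nu I$ on $\mathbb D$, and let $y$ be a system with $\operatorname{Lip}y\le L_0$, where $L_0$ is arbitrary. Then $\mathsf R_t^y=\mathsf T_t^y$ for all $t\in(0,1]$. There is a constant $C=C(\mathbb D,L_0)$ such that $\operatorname{Lip}\mathsf T_t^y\le C$ and*

$$d_H\big(\mathsf T_1^y(k),\mathsf T_1^{y'}(k)\big)\le C\sup|y-y'|\tag{4.4}$$

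*for every system $y'$ with the same control set and $\operatorname{Lip}y'\le L_0$.*

*Proof.* Put $K_t=\mathsf T_t^y$ and $K_0(k)=\operatorname{conv}y(k,U)$. Call $t_*$ *good* if $K_t=\mathsf R_t^y$ for $0<t\le t_*$ and $\sup_{t\le t_*}\operatorname{Lip}K_t<\infty$.

**Step 1. A Hölder estimate.** We claim that, for good $t_*$,

$$d_H(K_t(k),K_t(k'))\le\Gamma_0|k-k'|^\alpha,\qquad t\le t_*,\tag{4.5}$$

where $\Gamma_0$ and $\alpha\in(0,\frac12)$ depend only on $\mathbb D$ and $L_0$.

Fix a unit vector $\zeta$. For any system $\tilde y$, put $\tilde g(k)=\max_u\langle\zeta,\tilde y(k,u)\rangle$. For every length $\Delta$,

$$\inf_{\mathcal Q_\Delta(k)}\mathbb E\tilde g(X_\Delta)\le\max\langle\zeta,\mathsf T_\Delta^{\tilde y}(k)\rangle\le\sup_{\mathcal Q_\Delta(k)}\mathbb E\tilde g(X_\Delta).\tag{4.6}$$

The upper bound is immediate. For the lower bound, take $\Delta'<\Delta$ and a finite grid. Use the feedback that maximizes $\langle\zeta,\tilde y(k',\cdot)\rangle$ at the grid point $k'$ nearest to $X_{\Delta'}$. Some cascade obeys it, by Lemma 4.1(ii). For that cascade,
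$$\langle\zeta,\mathbb EY_\Delta\rangle\ge\mathbb E\tilde g(X_\Delta)-2\operatorname{Lip}\tilde y\;\mathbb E|X_\Delta-k'|.$$
The last term can be made arbitrarily small by the choice of $\Delta'$ and of the grid.

Let $g(t,k)=\max\langle\zeta,K_t(k)\rangle$. The function $g(0,\cdot)$ is $L_0$-Lipschitz, and (4.6) with $\tilde y=y$ gives

$$|g(t,k)-g(0,k)|\le CL_0\sqrt t.\tag{4.7}$$

For $0<t\le t_*$ and small $\Delta$, Lemma 4.4 gives $K_t=\mathsf T_\Delta K_{t-\Delta}$. By (4.6),
$$\inf_{\mathcal Q_\Delta(k)}\mathbb Eg(t-\Delta,X_\Delta)\le g(t,k)\le\sup_{\mathcal Q_\Delta(k)}\mathbb Eg(t-\Delta,X_\Delta).$$
Since $g$ is Lipschitz in $k$ uniformly on $[0,t_*]$, it is jointly continuous. Itô's formula for smooth functions touching $g$ from above or below now shows that $g$ satisfies (2.3).

By (4.7), the oscillation of $g$ on $[0,t]\times\bar B_{\sqrt t}(k)$ is at most $CL_0\sqrt t$. Proposition 2.2 gives $|g(t,k)-g(t,k')|\le CL_0|k-k'|^\alpha$ when $|k-k'|\le\sqrt t/2$. For larger distances, (4.7) and boundedness give the bound $C\min(L_0|k-k'|,1)$. Taking the supremum over $\zeta$ proves (4.5).

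**Step 2. Induction on scales.** Let $L\ge\max(1,2L_0)$, to be chosen below. Put $N=\lceil(2C_0C_1L)^2\rceil$ and $s=1/N$. Then $s$ is short for $y$, and for every $y^K$ with $\operatorname{Lip}K\le L$. By Lemma 4.2 and (4.2), $s$ is good and $\operatorname{Lip}K_s\le L$.

Suppose that $js<1$ is good and $\operatorname{Lip}K_{js}\le L$. By Lemma 4.4 and (4.2), $(j+1)s$ is good, and $\operatorname{Lip}K_t\le2C_1L$ for $js\le t\le(j+1)s$. Let
$$\lambda=\frac{1/2-\alpha}{1-\alpha}<\frac12.$$
Interpolating between the Lipschitz bound and (4.5), we see that $y^{K_{js}}$ is $\frac12$-Hölder with constant $C_1L^\lambda\Gamma_0^{1-\lambda}$. Since $s^{-1/4}\le CL^{1/2}$, Lemma 4.3 gives
$$\operatorname{Lip}K_{(j+1)s}\le C\Gamma_0^{1-\lambda}L^{\lambda+1/2}.$$
The exponent $\lambda+\frac12$ is less than one. So the right side is at most $L$ once $L$ is large in terms of $\mathbb D$ and $L_0$. The induction therefore reaches $t=1$.

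Finally, let $K'_t=\mathsf T_t^{y'}$. By (4.2), $\sup_kd_H(K_s,K'_s)\le2\sup|y-y'|$. Each further step multiplies this distance by at most $2C_1$. This proves (4.4). ∎

## 5 The limit control problem

### 5.1 Limit laws of the memory

Freeze $x\in\mathbb R^n$ in the second equation of (1.1), and call its solution $\kappa_\varepsilon^{x,u}$. Define the occupation law
$$\pi_\varepsilon^{x,u}=\int_0^1\operatorname{Law}\big(\kappa_\varepsilon^{x,u}(t),u(t)\big)dt.$$
In this subsection only the conditions on $\beta$ and $\gamma$ in (H2.3) are used.

**Theorem 5.1.** *Let (H2.1)–(H2.3) hold, and fix $x$.*

*(i) For arbitrary controls $u_\varepsilon$, every weak limit point of $\pi_\varepsilon^{x,u_\varepsilon}$ belongs to $\Pi(x)$.*

*(ii) For every continuous $F:\mathbb R^m\times U\to\mathbb R$ of polynomial growth,*

$$\lim_{\varepsilon\to0}\sup_{u\in\mathcal U_{ad}}\int F\,d\pi_\varepsilon^{x,u}=\max_{\pi\in\Pi(x)}\int F\,d\pi.\tag{5.1}$$

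*(iii) Under (N), every $\pi\in\Pi(x)$ is the weak limit of the occupation laws of feedback controls $u_\varepsilon(t)=w_\varepsilon(Z^\varepsilon(t))$.*

*Proof.* Part (i) follows from Theorem 3.1, since the relation between $\mathsf y_\varepsilon$, $X_1^\varepsilon$ and $u_\varepsilon$ is closed.

For (iii), let $f$ be a finite vector of bounded Lipschitz test functions, and let $y=(\beta,\gamma\gamma^\top,f)$. By Theorem 4.1, the point $\int y\,d\pi$ is enforceable. Choose a feedback $w$ enforcing it within $\eta$, and use the control $u_\varepsilon(t)=w(Z^\varepsilon(t))$. As in Lemma 4.1(ii), this control is well defined, and every limit is a $y$-cascade obeying $w$. Hence
$$\limsup_{\varepsilon\to0}\Big|\int f\,d\pi_\varepsilon^{x,u_\varepsilon}-\int f\,d\pi\Big|\le\eta.$$
A diagonal argument over $\eta$ and a countable convergence-determining family proves (iii).

All moments of the memory are uniformly bounded. Thus (i) gives the upper bound in (5.1), and (iii) gives the lower bound under (N).

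It remains to prove the lower bound under (S). We suppress $x$. Let $W'$ be an independent $m$-dimensional Brownian motion. Allowing controls to depend on $W'$ does not change the supremum, as one sees by conditioning on $W'$. Consider the auxiliary memory
$$\hat\kappa(t)=\mathcal K_\varepsilon(\hat\beta,\hat\gamma)(t)+\eta\int_0^t\psi_\varepsilon(t-s)dW'(s).$$
Its control is $(u,\hat\beta,\hat\gamma)$, where $\hat\beta,\hat\gamma$ lie in closed balls containing the ranges of $\beta,\gamma$. This memory satisfies (N).

Let $(X,v)$ be a cascade with law $\pi\in\Pi(x)$, and let $B'$ be an independent Brownian motion. Then $X+\eta B'$, with terminal control $(v,\beta(X_1,v),\gamma(X_1,v))$, is a cascade for the auxiliary memory. By (iii), its law is a limit of occupation laws. For the corresponding controls,
$$\limsup_{\varepsilon\to0}\big(\|\hat\beta-\beta(\hat\kappa,u)\|_{[0,1]}+\|\hat\gamma-\gamma(\hat\kappa,u)\|_{[0,1]}\big)\le C\eta.$$
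By (2.1) and (2.2), $\limsup_\varepsilon\|\kappa_\varepsilon^{x,u}-\hat\kappa\|_{[0,1]}\le C\eta$. Letting $\eta\to0$ along a diagonal gives occupation laws converging to $\pi$. ∎

**Remark 5.1.** Under (H2.1), condition (H2.2) is necessary for (5.1) to hold for all data satisfying (H2.3). Identify $\mathbb R^2$ with $\mathbb C$, let $U$ be the unit circle, and take $\beta=u$, $\gamma=0$ and $F=\operatorname{Im}(\bar ku)$. In any cascade, $\mathbb E[\bar X_1v]=\int_0^1\mathbb E|a_\theta|^2d\theta$ is real. So the right side of (5.1) is zero.

The control $u(t)=e^{i\omega t}$ earns $\int_0^\infty\psi_\varepsilon^2(r)\sin(\omega r)dr+o(1)$, uniformly in $\omega$. The average of this integral over $\omega\in[0,1/r_0]$ is
$$\int_0^\infty\psi_\varepsilon^2(r)\frac{1-\cos(r/r_0)}{r/r_0}dr\ge\frac15r_0\psi_\varepsilon^2(r_0).$$
Hence (5.1) forces $\varpi_\varepsilon\to0$.

**Remark 5.2.** The alternative "(N) or (S)" cannot be omitted. Take $m=1$, $\gamma=0$ and $\beta(k)=\max(-1,\min(k,1))$, so that $L_\beta=1$. Then $\kappa\equiv0$ for every $\varepsilon$, whereas $X_\theta=\theta$ solves (1.2).

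### 5.2 The HJB equation

**Theorem 5.2.** *Let (H2.1)–(H2.3) hold. Then (1.3) has a unique bounded continuous viscosity solution $V$, and*
$$\lim_{\varepsilon\to0}V_\varepsilon(\xi)=V(0,\xi)\qquad\text{for every }\xi\in\mathbb R^n.$$
*Under (N), for every $\xi$ and every tolerance, a control of the form (5.3) below is optimal within that tolerance for all small $\varepsilon$. Its finitely many feedbacks do not depend on $\varepsilon$.*

*Proof.* **Step 1. The equation under (N).** Let $y_x=(\beta,\gamma\gamma^\top,(l,b,\sigma\sigma^\top))(x,\cdot,\cdot)$, and let $\mathbb D$ be the closed convex hull of the ranges of all $y_x$. Then $\mathcal H(x,p,A)$ is the maximum of a linear function over $\mathsf T_1^{y_x}(0)$.

By (4.4) and Proposition 2.1, the maps $x\mapsto\mathsf p(\mathsf T_1^{y_x}(0),z)$, $z\in\mathbb D$, are uniformly Lipschitz and parametrize these sets. Their $\sigma\sigma^\top$-components are at least $\nu I$, and so have Lipschitz square roots. Proposition 2.3 gives a unique solution $V$, which is classical before time $T$.

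Fix $T'<T$ and put
$$F(t,x,k,u)=\partial_tV+l+\langle b,DV\rangle+\tfrac12\operatorname{tr}(\sigma\sigma^\top D^2V).$$
This function is bounded and continuous for $t\le T'$, and $\max_{\Pi(x)}\int F(t,x,\cdot)d\pi=0$. By Itô's formula, uniformly in $\varepsilon$ and $u$,

$$J_\varepsilon(u)=V(0,\xi)+\mathbb E\int_0^{T'}F(t,x(t),\kappa(t),u(t))dt+O(\sqrt{T-T'}).\tag{5.2}$$

**Step 2. The upper bound.** For arbitrary controls, apply Theorem 3.1 on $[0,T']$ with $\varsigma_\varepsilon(t)=(t,x(t))$. In every limit, the conditional law of $(X_1,v)$ given $(t,x)$ lies in $\Pi(x)$. So the expectation in (5.2) has nonpositive upper limit. Letting $T'\uparrow T$ gives $\limsup_\varepsilon V_\varepsilon(\xi)\le V(0,\xi)$.

**Step 3. The lower bound.** Fix $\eta>0$. Choose $R$ such that $\mathbb P(\sup_t|x(t)|>R)\le\eta$ for all $\varepsilon$ and $u$. For each $(t,x)\in[0,T']\times\bar B_R$, choose a point of $\mathsf T_1^{y_x}(0)$ at which the maximum of $\int F(t,x,\cdot)d\pi$ is attained. It is enforceable by Theorem 4.1.

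A $y_{x'}$-cascade has defect at most $C|x-x'|$ relative to $y_x$. Also, $\mathbb EF(t',x',X_1,v)$ is an affine function of its output, with coefficients continuous in $(t',x')$. By Lemma 4.1(iii), there are therefore a feedback $w$ and a closed neighborhood $O$ of $(t,x)$ such that
$$\mathbb EF(t',x',X_1,v)\ge-\eta$$
for all $(t',x')\in O$ and all $y_{x'}$-cascades from $0$ obeying $w$.

By compactness, we can select finitely many pairs $(w_i,O_i)$, a number $\delta>0$ and a Borel index map $\iota$ on $[0,T']\times\mathbb R^n$ such that $O_{\iota(t,x)}$ contains the $\delta$-neighborhood of $(t,x)$ whenever $|x|\le R$. Let $\underline t=\Delta\lfloor t/\Delta\rfloor$ and define

$$u_\varepsilon(t)=w_{i(t)}(Z^\varepsilon(t)),\qquad i(t)=\iota(\underline t,x(\underline t)),\qquad t\le T'.\tag{5.3}$$

After $T'$ the control is constant. The closed loop is well defined by the method of steps. Since $b,\sigma$ are bounded, we can choose $\Delta$ independently of $\varepsilon$ so that $\mathbb P((t,x(t))\in O_{i(t)})\ge1-2\eta$ for all $t\le T'$.

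Apply Theorem 3.1 with $\varsigma_\varepsilon(t)=(t,x(t),i(t))$. Conditionally on $(t,x,i)$, every limit is a $y_x$-cascade obeying $w_i$. Since the sets $O_i$ are closed, $(t,x)\in O_i$ with probability at least $1-2\eta$. The expectation in (5.2) thus has lower limit at least $-C(T')\eta$. Let $\eta\downarrow0$ and then $T'\uparrow T$. This completes the proof under (N).

**Step 4. Uniqueness under (S).** By (2.2), the functions
$$x\longmapsto\Big(\int l\,d\pi_\varepsilon^{x,u},\ \int b\,d\pi_\varepsilon^{x,u},\ \Big(\int\sigma\sigma^\top d\pi_\varepsilon^{x,u}\Big)^{1/2}\Big)$$
are bounded and Lipschitz, uniformly in $\varepsilon$ and $u$. For the last component we use the inequality of [2],
$$\|(S^*S)^{1/2}-(S'^*S')^{1/2}\|_{HS}\le\sqrt2\,\|S-S'\|_{HS},$$
with $S:\mathbb R^n\to L^2([0,1]\times\Omega;\mathbb R^d)$ given by $Sp=\sigma(x,\kappa_\varepsilon^{x,u},u)^\top p$.

By (5.1) and the Arzelà–Ascoli theorem, $\mathcal H$ has the form required in Proposition 2.3, with $z$ ranging over the locally uniform limits of these triples as $\varepsilon\to0$. This gives uniqueness.

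**Step 5. Convergence under (S).** Replace $\sigma,\gamma$ by $(\sigma,\eta I,0)$ and $(\gamma,0,\eta I)$, using additional independent Brownian motions. In $\beta$ and $\gamma$, also replace $x$ by its projection onto $\bar B_{1/\eta}$. The new problem satisfies both (N) and (S). Denote its values, Hamiltonian and limit by $V_\varepsilon^\eta$, $\mathcal H^\eta$ and $V^\eta$.

As before, access to the additional noises does not change $V_\varepsilon$. By (2.2) and Gronwall's inequality, $|V_\varepsilon^\eta(\xi)-V_\varepsilon(\xi)|\le C\eta$. The constant is uniform in $\varepsilon$, in horizons up to $T$, and in bounded sets of $\xi$.

Apply Steps 1–3 with horizon $T-t$. It follows that $V^\eta$ converges locally uniformly to a bounded continuous function $V$, and that $V_\varepsilon(\xi)\to V(0,\xi)$. By (2.2) and (5.1), $\mathcal H^\eta\to\mathcal H$ locally uniformly. Stability of viscosity solutions shows that $V$ solves (1.3). ∎

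## 6 Applications

In this section (H2.1) and (H2.2) are assumed.

### 6.1 Strong feedback and the Gibbs law

Let $\nabla P$ be bounded and Lipschitz on $\mathbb R^m$, with an arbitrary constant. For $\nu>0$, consider the uncontrolled equation
$$\kappa(t)=\int_0^t\psi_\varepsilon^2(t-s)\nabla P(\kappa(s))ds+\sqrt\nu\int_0^t\psi_\varepsilon(t-s)dW(s).$$

**Proposition 6.1.** *The laws $\int_0^1\operatorname{Law}(\kappa(t))dt$ converge weakly to the probability measure with density proportional to $\exp\{(P(k)-|k|^2/2)/\nu\}$.*

*Proof.* We use Föllmer's drift [12]. Let $X/\sqrt\nu$ be a Brownian motion, and change the measure by a density proportional to $e^{P(X_1)/\nu}$. By the Clark–Ocone formula and Girsanov's theorem, under the new measure $X$ has drift $\mathbb E[\nabla P(X_1)|\mathcal F_\theta^X]$. So $X$ solves (1.2), and $X_1$ has the stated law. There is only one control, so Theorem 5.1(iii) gives the convergence. ∎

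### 6.2 A solvable example

Let $m=d=1$, $U=[0,R]$, $\beta=0$ and $\gamma=u$. The memory $\kappa(t)=\int_0^t\psi_\varepsilon(t-s)u(s)dW(s)$ is then the controlled noisy memory of [17]. For $\mu\in\mathbb R$, we reward its skewness and penalize changes of variance:
$$I_\varepsilon(u)=\mathbb E\int_0^1F(\kappa(t),u(t))dt,\qquad F(k,u)=\frac\mu3k^3-\frac12(u^2-1)^2.$$
A deterministic control makes $\kappa$ centered Gaussian and earns at most zero.

**Proposition 6.2.** *Put $\Lambda=\mu^2/6+\mu^4/72$ and $c_*=1+\mu^2/6$. Then*
$$\lim_{R\to\infty}\lim_{\varepsilon\to0}\sup_uI_\varepsilon(u)=\Lambda.$$
*For $\psi_H(r)=\sqrt{2H}\,r^{H-1/2}\mathbb I_{\{r\le1\}}$ and fixed $R$, we have, uniformly in $u$ as $H\downarrow0$,*

$$I_H(u)=\Lambda-\frac12\mathbb E\int_0^1\Big|u(t)^2-c_*-\mu\sqrt{2H}\int_0^t(t-s)^{3H-1/2}u(s)dW(s)\Big|^2dt+o(1).\tag{6.1}$$

*Proof.* In a cascade, let $\bar X=\int_0^1X_\theta d\theta=\int_0^1(1-\theta)dX_\theta$. Since $c_\theta=\mathbb E[v^2|\mathcal G_\theta]$, Itô's formula gives
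$$\mathbb EX_1^3=3\mathbb E[v^2\bar X],\qquad\mathbb E\bar X=0,\qquad\mathbb E\bar X^2=\tfrac13\mathbb Ev^2.$$
Completing the square yields

$$\mathbb EF(X_1,v)=\Lambda-\tfrac12\mathbb E(v^2-c_*-\mu\bar X)^2.\tag{6.2}$$

For $R^2>c_*$, let $dc=\mu(1-\theta)\sqrt c\,dB$ start at $c_*$, and stop it when it reaches $R^2$. Put $X=\int\sqrt c\,dB$ and $v=\sqrt{c_1}$. This is a cascade, and $\mathbb Ec_1^2\le c_*^2+\mu^2c_*/3$. The last expectation in (6.2) is at most
$$\mu^2R^2\,\mathbb P(c_1=R^2)\le\mu^2R^{-2}\,\mathbb Ec_1^2,$$
which tends to zero as $R\to\infty$. The first claim follows from (5.1).

For the fractional kernel, $1-\Theta_H(r)=r^{2H}$ on $[0,1]$. By the stochastic Fubini theorem,
$$\int_0^1X_\theta^H(t)d\theta=\sqrt{2H}\int_0^t(t-s)^{3H-1/2}u(s)dW(s).$$
Apply Theorem 3.1 to an arbitrary sequence of controls. Identity (6.2) and the uniform moment bounds give (6.1). ∎

Thus, for large $R$ and then small $H$, a control is nearly optimal exactly when $u^2$ nearly solves a square-root Volterra equation with Hurst index $3H$. That index is three times the index of the memory being controlled.

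## 7 Concluding remarks

We have shown that, under nondegeneracy or weak feedback, control problems with very rough noisy memory converge to a finite-dimensional problem that does not depend on the kernel. The memory survives in the Hamiltonian through the cascade equation (1.2). With nondegenerate noise, every law allowed by that equation can be enforced to any accuracy, however strong the feedback.

Several questions remain open. Our proof gives no rate of convergence. It does not cover point delays or terminal rewards that depend on the memory. When the noise is degenerate and the feedback is strong, Remark 5.2 shows that (1.2) can have unattainable solutions, and a selection principle is needed.
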